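# Time-Optimal Control for Integrator Chains Under Full Box Constraints: Smoothed Complexity Polynomial in Order, Scale Ratio, and Digits of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact planners for box-constrained integrator chains stop at order three. From order four on, optimal controls can chatter, and non-stationary boundary states create local optima. This paper gives algorithms whose cost is jointly polynomial in the order $n$, the bit length of the data, $\log(1/\varepsilon)$, and a scale ratio $\kappa$. The ratio $\kappa$ measures the horizon against the fastest constraint time scale, and the asymmetry of the bounds. For a prescribed duration, or for minimum time with one stationary boundary state, the bound holds in the worst case with relative constraint tolerance $\varepsilon$. For arbitrary boundary states, let the box be scaled by $r\in[1,2]$. For all $r$ outside a set of measure $\gamma$, and at an extra cost factor $1/\gamma$, the algorithm either returns an exactly feasible trajectory within $\varepsilon$ of the global minimum time or shows that the horizon is too short. An example shows that $\kappa$ cannot be replaced by $\log\kappa$ for algorithms that write out a feasible piecewise polynomial control.

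## I. Introduction

Motion planners for robots and machine tools seek the fastest transfer between two states under bounds on position and several of its derivatives. The order $n$ of the problem is the highest bounded derivative. A complete planner should accept any order, asymmetric bounds, and moving boundary states. It should also find the global optimum at a cost that grows slowly with accuracy.

For $n=3$, He et al. [1] treated stationary targets, and Berscheid and Kröger [2] treated arbitrary targets without position bounds. Wang, Hu, and Jin [3] gave switching surfaces and an algorithm with all bounds present. They also observed optimization-based planners converging to much slower local optima. For $n\ge4$, optimal controls can switch infinitely often [4], so no finite list of profiles suffices. The method of [5] gives suboptimal trajectories, and that of Karamzin et al. [6] computes extremals with a prescribed number of contacts. Sequential convex programming [7] works on a time grid. To my knowledge, no published method for $n\ge4$ has a global guarantee at a cost polynomial in $\log(1/\varepsilon)$.

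This paper aims at a cost that is polynomial in the order and the number of digits together, with no stationary boundary state required. All bounds are also polynomial in the scale ratio $\kappa$ defined in (2).

- Theorem 2 decides feasibility for a prescribed duration, up to a relative constraint tolerance $\varepsilon$.
- Theorem 3 finds the minimum time to within $\varepsilon$, under the same tolerance, when one boundary state is stationary.
- Theorem 4 does so for arbitrary boundary states with exact feasibility, except for a set of box scalings of measure $\gamma$. Its cost has an extra factor $1/\gamma$. This is a smoothed bound in the sense of [8], [9].
- Theorem 5 shows that the dependence on $\kappa$ cannot be made logarithmic for explicit feasible output.

The algorithm imposes the state constraints through moments on a mesh and refines the cells where they are violated. Adaptive partitions for continuous linear programs go back to Pullan [10] and to Luo and Bertsimas [11], and piecewise polynomial multipliers appear in Bampou and Kuhn [12]. The progress argument is modeled on Clarkson's algorithm [13]. The main new ingredient is Theorem 1. On every graded mesh, however fine, the relaxed solution consists of polynomially many simple pieces up to an exponentially small error. Its proof uses a weighted energy estimate in the manner of Agmon [14], arranged so that the decay length is polynomial in $n$.

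## II. Preliminaries

### A. Problem Formulation

Write $x_0=u$ for the control and $\boldsymbol x=(x_k)_{k=1}^n$ for the state. The problem is

$$
\begin{aligned}
\min\quad& t_{\rm f},\\
\text{s.t.}\quad&\dot x_k=x_{k-1},\quad 1\le k\le n,\\
&\underline x_k\le x_k\le\bar x_k,\quad 0\le k\le n,\\
&\boldsymbol x(0)=\boldsymbol x_{\rm i},\quad \boldsymbol x(t_{\rm f})=\boldsymbol x_{\rm f},
\end{aligned}\tag{1}
$$

with finite bounds $\underline x_k<0<\bar x_k$. Let $B=\prod_{k=0}^n[\underline x_k,\bar x_k]$.

A *trajectory* always satisfies the dynamics and both boundary conditions exactly. It is *in $rB$* if it satisfies the bounds multiplied by $r$. The least duration of such a trajectory is $t^*(rB)$, which is attained when finite. In minimum-time statements, $\boldsymbol x_{\rm i}\ne\boldsymbol x_{\rm f}$. A state is *stationary* if $x_1=\dots=x_{n-1}=0$.

The input consists of rational bounds and boundary states, a horizon $H>0$, and an accuracy $\varepsilon\in(0,\frac12]$. Put $a_k=\min(\bar x_k,-\underline x_k)$ and $b_k=\max(\bar x_k,-\underline x_k)$. The *scale ratio* is

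$$
\kappa=\max\Big\{\max_{0\le k\le n}\frac{b_k}{a_k},\ \max_{1\le k\le n}\frac{Hb_{k-1}}{a_k}\Big\}.\tag{2}
$$

It is the same for $B$ and $rB$. Let $N$ be $\lceil\kappa\rceil$ plus the bit length of all inputs, so that $N\ge n$ and $N\ge\log_2(1/\varepsilon)$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a polynomial in $N$ with absolute degree and coefficients. Cost is counted in bit operations. Output controls are piecewise polynomial with rational coefficients and breakpoints.

### B. Classical Results

**(F1)** A polynomial $f$ of degree at most $d\ge1$ on an interval $I$ satisfies Markov's inequality $\|f'\|_\infty\le2d^2\|f\|_\infty/|I|$. Hence $\|f\|_\infty\le8d^2\|f\|_{L^1}/|I|$.

**(F2)** If $f\in C^k$ and $|f^{(k)}|\ge c>0$ on an interval, then $\{|f|\le\alpha\}$ has measure at most $2k(\alpha/c)^{1/k}$. Indeed, a set of measure above $kd$ contains $k+1$ points spaced at least $d$ apart. The divided difference at these points has modulus between $c/k!$ and $\alpha2^k/(k!\,d^k)$.

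**(F3)** By John's theorem, every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm.

**(F4)** Suppose a convex function has a known Lipschitz bound and can be evaluated to any number of digits in polynomial time. The ellipsoid method minimizes it over a rational box to within $\xi$, in time polynomial in the dimension, the bit length of these data, and $\log(1/\xi)$ [15, Sec. 4.3]. Root isolation and sign tests for rational univariate polynomials also take polynomial time.

## III. Trajectories of Prescribed Duration

Fix a rational duration $T\le H$. Replacing $x_k(t)$ by $T^{-k}x_k(Tt)$ makes the duration $1$ and gives $b_{k-1}\le\kappa a_k$. After this scaling, put $a=\min(1,a_0,\dots,a_n)$ and $b=\max(1,b_0,\dots,b_n)$. Sections III-A to III-C assume:

**(S)** There is a trajectory $\boldsymbol x^\circ$ of duration $1$ in $(1-\varepsilon)B$, with control $u^\circ$.

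### A. Moment Relaxation

Let $h_0$ be the largest power of two not exceeding $1/(8\kappa)$. The dyadic intervals of length $h_0$ are the *initial intervals*. The parameters $h\le h_0$ (a power of two), $A\ge1$, and $0<\delta\le a/4$ are chosen later.

A *mesh* is a partition of $[0,1]$ into dyadic intervals, called *cells*, with lengths in $[h,h_0]$. It is *graded* if all cells $I,I'$ satisfy

$$
|I|\le4|I'|+\operatorname{dist}(I,I')/A.\tag{3}
$$

For a finite set $X\subset\mathbb C$, construct the mesh $\mathcal S(X,A)$ from the initial intervals by repeatedly halving every $I$ with $|I|>h$ and $\operatorname{dist}(I,X)\le A|I|$. Its number of cells is at most

$$
1/h_0+(2A+3)\,|X|\log_2(1/h).\tag{4}
$$

This mesh is graded. If $|I|>|I'|$, then $I$ was not halved while the parent of $I'$ was, so $A|I|<\operatorname{dist}(I,X)\le\operatorname{dist}(I,I')+(2+2A)|I'|$.

The *slacks* are $z_k^+=\bar x_k-x_k$ and $z_k^-=x_k-\underline x_k$ for $1\le k\le n$. On a cell $I$ with left end $t_I$, let $s=(t-t_I)/|I|$ and

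$$
\mathcal Q_I=\big\{(s/2)^i\,((1-s)/2)^j:\ i,j\ge0\big\}.
$$

The *relaxation* on a mesh minimizes $\frac12\int_0^1u^2$ subject to the dynamics, the boundary conditions, the exact control bounds, and

$$
\int_Iqz\ge-\delta|I|\qquad\text{for every cell }I,\text{ slack }z,\text{ and }q\in\mathcal Q_I.\tag{5}
$$

These are Hausdorff's moment conditions with a tolerance. By (S), the relaxation has a unique solution. Every control within its bounds gives $|z|\le4b$. So (5) is automatic when $i+j>D:=\lceil\log_2(4b/\delta)\rceil$, and only finitely many constraints remain.

Taking $q=1$ shows that $z\ge-\delta$ somewhere in each cell. Induction on $k$ then gives $|x_k|\le b_k+\delta+2h_0b_{k-1}\le2b_k$. Therefore

$$
x_k\text{ varies by at most }a_k/4\text{ on an initial interval},\qquad z\ge-\delta-2b|I|\text{ on a cell }I.\tag{6}
$$

Call a real function $f$ *flat on $I$* if it extends holomorphically to the disc $|t-t_I|\le40|I|$ and satisfies $|f|\le9f(t_I)$ there.

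**Lemma 1.**

(a) If (5) holds on a mesh, it holds on every coarser mesh.

(b) Suppose $z$ satisfies (5) on $I$, and $f$ is flat on $I$. Then $\int_Ifz\ge-2\delta|I|f(t_I)$. If (5) is an equality for some $q$, then $\int_Ifqz\le0$.

*Proof.* (a) On a subcell with coordinate $s'$, write $s=\alpha+(\beta-\alpha)s'$. Then $s/2$ is a combination of $1$ and $s'/2$ with nonnegative coefficients of sum at most $1$. The analogous statement holds for $(1-s)/2$, and hence for all products. Thus $\int_{I'}qz\ge-\delta|I'|$ on each subcell $I'$. Sum over the subcells.

(b) We may assume $f(t_I)=1$. Then $f=1+\sum_{j\ge1}c_js^j$ with $|c_j|\le9\cdot40^{-j}$, so $\sum_j|c_j|2^{j+1}\le1$. Write $\langle g\rangle=|I|^{-1}\int_Igz$ and $e=\langle q\rangle+\delta\ge0$. By (5),

$$
\langle qs^j\rangle\ge-2^j\delta,\qquad \langle q\rangle-\langle qs^j\rangle=\sum_{i<j}\langle qs^i(1-s)\rangle\ge-2^{j+1}\delta.
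$$

Hence $|\langle qs^j\rangle|\le2^{j+1}(e+\delta)$, and $|\langle qf\rangle-\langle q\rangle|\le e+\delta$. This gives $-2\delta\le\langle qf\rangle\le2e$, which contains both claims. ∎

### B. Costate Analysis

The control $u^\circ$ satisfies all inequalities with a margin, and the chain is controllable. So Lagrange multipliers exist: $\nu\ge0$ for (5), and $\boldsymbol\pi\in\mathbb R^n$ for the terminal condition. For a control $v$, let

$$
\mathcal L(v)=\tfrac12\|v\|_2^2-\sum\nu\Big(\int_Iq\,z(v)+\delta|I|\Big)-\boldsymbol\pi\cdot(\boldsymbol x(1;v)-\boldsymbol x_{\rm f}).
$$

For each slack $z_k^\pm$, collect its multipliers into the density $\mu_k^\pm=\sum\nu\,q\,\mathbf 1_I\ge0$. Then $\mathcal L(v)=\int(\frac12v^2-\lambda v)+\text{const}$, with the costate

$$
\lambda(t)=\sum_{k=1}^n\Big[\pi_k\frac{(1-t)^{k-1}}{(k-1)!}-\int_t^1\frac{(t'-t)^{k-1}}{(k-1)!}(\mu_k^+-\mu_k^-)(t')\,dt'\Big].\tag{7}
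$$

The relaxed optimal control $u$ is $\lambda$ clipped to $[\underline x_0,\bar x_0]$. In particular, $u$ is continuous and has the sign of $\lambda$. Every $v$ within the control bounds satisfies

$$
\mathcal L(v)\ge\tfrac12\|u\|_2^2+\tfrac12\|v-u\|_2^2.\tag{8}
$$

Call a cell *active* for a slack $z$ if the corresponding density $\mu$ is not zero on it.

**Lemma 2.**

(a) One can compute $\Lambda\in[5b,2^{\rm poly}]$, independent of the mesh and of $h,A,\delta$, such that $\sum_k|\pi_k|+\sum_{k,\pm}\int\mu_k^\pm\le\Lambda$. Each $\nu$ is at most $b^2/(\delta h)$.

(b) On an active cell $I$, we have $\int_I\mu(z+\delta)\le0$, and $z=-\delta$ at an interior point.

*Proof.* (a) Take $v=u^\circ$ in (8). Since $z(u^\circ)\ge\varepsilon a$, we obtain $\sum\int\mu_k^\pm\le b^2/(2\varepsilon a)$ and the bound on $\nu$.

For $|w|\le\varepsilon a$, the inequalities $\mathcal L(u^\circ+w)\ge0$ and $\mathcal L(u^\circ)\le\frac12\|u^\circ\|_2^2$ give $\int\lambda w\le b^2/2$. Thus $\|\lambda\|_1\le b^2/(2\varepsilon a)$. The polynomial formed by the $\boldsymbol\pi$-terms of (7) therefore has $L^1$ norm at most $b^2/(\varepsilon a)$, and (F1) bounds $\boldsymbol\pi$.

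(b) If $\nu>0$, then (5) is an equality, so $\int_Iq(z+\delta)\le0$ because $q\le1$. Also $\int_I(z+\delta)\ge0$. So $z+\delta$ cannot have one strict sign throughout the interior of $I$. ∎

### C. Structure of Relaxed Solutions

The relaxed solution may have many active cells. The next theorem shows that all but polynomially many of them lie on approximate constrained arcs.

**Theorem 1.** *Assume (S). Let $h$ and $\eta\le a/4$ be at least $2^{-\rm poly}$. One can compute $\delta\in[2^{-\rm poly},\eta]$ and integers $A,m\le\mathrm{poly}$ with the following property. For the relaxed solution on any graded mesh, $[0,1]$ splits into at most $m$ intervals made of cells, each of one of three types:*

1. *a single cell;*
2. *a free piece, on which all $\mu_k^\pm$ vanish;*
3. *a constrained piece, on which all densities except one, $\mu=\mu_k^\pm$, vanish, and*
$$|z_k^\pm|\le2\eta,\qquad |x_j|\le\eta\ \ (1\le j<k),\qquad \int|\mu-\tilde p|\le\eta.$$
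*Here $\tilde p$ is a polynomial that takes values in $[0,\Lambda]$ on the piece and is flat on each of its subintervals.*

*Proof.* **Step 1. Reduction to one constraint.** Consider an initial interval containing an active cell. Let $k$ be the least index that is active in it. After a change of sign, assume that $z_k^+$ is active.

By Lemma 2(b) and (6), $x_k>0$ on the whole initial interval, so $z_k^-$ is not active there. For $j>k$, Rolle's theorem shows that $x_j$ takes each value at most $n$ times. So at most $2n^2$ cells are active for other slacks. Declare these cells to be of type 1.

On a remaining interval $J$, only $\mu=\mu_k^+$ can be nonzero. By (7), $\lambda\in C^{k-1}(J)$, $|\lambda^{(j)}|\le\Lambda$ for $j<k$, and

$$
(-1)^k\lambda^{(k)}=p-\mu,\tag{9}
$$

where $p$ is a polynomial of degree less than $n$ with $|p|\le\Lambda$ on $J$.

If $p\not\equiv0$, let $X_p$ be its set of complex roots, and form the auxiliary mesh $\mathcal S(X_p,40n)$. Declare a cell in $J$ to be of type 1 if it equals an auxiliary cell or has an auxiliary node in its interior. Split the rest of $J$ at the auxiliary nodes. By (4), this creates polynomially many intervals.

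Each remaining interval, again called $J$, has distance more than $40n|J|$ from $X_p$. Factoring $p$ shows that it has constant sign on $J$, varies there by a factor at most $2$, and satisfies

$$
|p(t+w)|\le3|p(t)|\qquad(t\in J,\ w\in\mathbb C,\ |w|\le40|J|).\tag{10}
$$

It suffices to split each such $J$ into polynomially many pieces.

**Step 2. Blocks.** Put $z=z_k^+$ and $\zeta=z+\delta$, so that $\zeta^{(k)}=-u$. Put $P=\max(0,\max_Jp)$.

Cut $J$ after every $6n$-th active cell, and call the complete parts *blocks*. Divide each block into three consecutive *thirds* with $2n$ active cells each. A block, like the incomplete final part, consists of $O(n)$ pieces of types 1 and 2.

By Lemma 2(b), $\zeta$ has $2n$ distinct zeros in each third. So $u$, and therefore $\lambda$, has at least $k$ zeros there. Consequently, each of $\zeta^{(j)}$ and $\lambda^{(j)}$, $0\le j<k$, vanishes somewhere in each third.

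By (9), $(-1)^k\lambda^{(k)}\le P$. Between two zeros $t_1<t_2$ of $\lambda^{(k-1)}$, this gives

$$
|\lambda^{(k-1)}|\le P(t_2-t_1),\qquad\int_{t_1}^{t_2}\mu\le P(t_2-t_1).\tag{11}
$$

Suppose $P\le\eta$. Apply (11) with zeros in the first and last blocks, and integrate from the zeros of the lower derivatives. On all other blocks, $|\lambda|\le\eta$ and $|\zeta^{(j)}|\le\eta$ for $j<k$. These blocks form one constrained piece with $\tilde p=0$, and we are done.

From now on, $P>\eta$. Then $P/2\le p\le P$, and $p$ is flat on every subinterval of $J$.

**Step 3. No long gap lies between two short blocks.** For a power of two $\ell\in[h,1]$, a block has *class $\ell$* if its length lies in $(\ell/2,\ell]$. Fix a class with at least two blocks. Choose mesh nodes $\alpha$ and $\beta$ in the middle thirds of its first and last blocks.

For $w\in C^k(J)$, define $\omega(w)=\sum_{j<k}(-1)^j\lambda^{(j)}w^{(k-1-j)}$. By (9),

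$$
\frac{d}{dt}\,\omega(w)=\lambda w^{(k)}-(p-\mu)w.\tag{12}
$$

On the middle third of a block of class $\ell$, (11) and integration from zeros give, for $0\le j<k$,

$$
|\lambda^{(j)}|\le P\ell^{k-j},\qquad |u|\le U:=\min(P\ell^k,b_0),\qquad|\zeta^{(k-1-j)}|\le U\ell^{j+1}.
$$

Hence $|\omega(\zeta)|\le kPU\ell^{k+1}$ at $\alpha$ and $\beta$.

Integrate (12) with $w=\zeta$. Lemma 2(b) gives $\int\mu\zeta\le0$, and Lemma 1(b) gives $\int p\zeta\ge-2\delta P$. Require $2\delta\le\eta h^{2n+1}$, so that $2\delta\le U\ell^{k+1}$. Then

$$
\int_\alpha^\beta\lambda u\le3kPU\ell^{k+1}.\tag{13}
$$

Let $G\subset[\alpha,\beta]$ be an interval on which $\mu=0$. There $|\lambda^{(k)}|\ge P/2$. By (F2), $|\lambda|>P\ell^k$ outside a subset of $G$ of measure at most $4k\ell$. At such points, $\lambda u\ge P\ell^kU/\kappa$. Comparison with (13) gives

$$
|G|\le4k\ell+3k\kappa\ell\le7n\kappa\ell.\tag{14}
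$$

**Step 4. Exponential decay.** Let $W$ be a block of class $\ell$ whose left end $t_0$ satisfies

$$
V:=[t_0-A\ell,\ t_0+A\ell]\subset[\alpha,\beta].\tag{15}
$$

By (3), cells meeting $V$ have length at most $5\ell$. With (14), every block therefore meets $V$ in a set of length at most

$$6n(5+7n\kappa)\ell\le\rho:=72n^2\kappa\ell.$$

Take $A\ge144n^2\kappa$. The blocks contained in $V$ then fill an interval $V'\supset[t_0-A\ell/2,\ t_0+A\ell/2]$.

Let $R=40n\kappa\rho$ and $\chi(t)=1/\cosh\big((t-t_0)/(2R)\big)$. For real $x$ and complex $|y|\le\frac12$, we have $|\cosh(x+y)/\cosh x-1|\le e^{1/2}-1<\frac23$. This and Cauchy's estimate give, for real $t$,

$$
|\chi(t+w)|\le3\chi(t)\quad(|w|\le R),\qquad|\chi^{(i)}(t)|\le3\,i!\,R^{-i}\chi(t).\tag{16}
$$

Write

$$(\chi\zeta)^{(k)}=-\chi u+E,\qquad E=\sum_{i=1}^k\binom ki\chi^{(i)}\zeta^{(k-i)}.$$

On a block $W'\subset V'$, let $M$ be the mean of $|u|$. Integration from zeros gives $|\zeta^{(k-i)}|\le\rho^iM$, so

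$$
|E|\le3\chi M\sum_{i\ge1}(n\rho/R)^i\le\frac{\chi M}{13\kappa}.
$$

We have $\min(|\lambda|,a_0)\le|u|\le\kappa\min(|\lambda|,a_0)$. Chebyshev's inequality for similarly ordered functions therefore gives $M\int_{W'}|\lambda|\le\kappa\int_{W'}\lambda u$. Since $\chi$ varies by a factor at most $3$ on $W'$,

$$
\int_{W'}|\lambda E|\le\tfrac12\int_{W'}\chi\lambda u.\tag{17}
$$

By (10) and (16), both $\chi$ and $p\chi$ are flat on every cell of $V'$. Lemma 1(b) yields

$$
\int_{V'}p\chi\zeta\ge-2\delta\Lambda,\qquad\int_{V'}\mu\chi\zeta\le\delta\int_{V'}\mu\chi\le\delta\Lambda.
$$

At the two ends of $V'$,

$$
|\omega(\chi\zeta)|\le6n^2\Lambda^2(n/h)^n\exp\Big(-\frac{A}{11520\,n^3\kappa^2}\Big).
$$

Once $\delta$ is fixed, a choice $A\le\mathrm{poly}$ makes this at most $\delta\Lambda/2$.

Integrate (12) over $V'$ with $w=\chi\zeta$, and use (17). The result is $\frac12\int_{V'}\chi\lambda u\le4\delta\Lambda$. Since $\chi\ge\frac13$ on $W$ and $\lambda u\ge a\lambda^2/\Lambda$,

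$$
\int_W|\lambda|\le\Lambda\,(24\delta/a)^{1/2}.
$$

On each cell, $\lambda$ is a polynomial of degree at most $d=D+n$. By (F1), on $W$,

$$
|\lambda|,\ |\lambda^{(k)}|\le4(2d^2/h)^{n+1}\Lambda\,(24\delta/a)^{1/2}.\tag{18}
$$

The degree $d$ grows only like $\log(1/\delta)$. So some $\delta\ge2^{-\rm poly}$ makes (18) at most $\eta$ and also meets the requirement of Step 3. This choice does not involve $A$. We fix $\delta$ first and then $A$.

**Step 5. Counting.** Call a block *quiet* if $|\lambda|\le\eta$ and $|\mu-p|\le\eta$ on it. On a quiet block, $|\zeta^{(j)}|\le\eta$ for $j<k$. A run of consecutive quiet blocks is thus a constrained piece with $\tilde p=p$.

By Step 4, every block satisfying (15) is quiet. At most $4A+4$ blocks of each class fail (15), and there are at most $1+\log_2(1/h)$ classes. So only polynomially many blocks are not quiet, and $J$ splits as required. ∎

**Lemma 3.** In the setting of Theorem 1, let $\tau\ge2\eta$. At most $4n^2m$ cells contain a point at which some slack is below $-\tau$.

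*Proof.* In such a cell, the slack $z$ is also at least $-\delta>-\tau$ somewhere. So $z$ is not constant, and $z+\tau$ has an interior zero.

On a free piece, $\lambda$ is a polynomial of degree less than $n$. Either $u$ has fewer than $n$ zeros there, or $u\equiv0$. In both cases a nonconstant $z+\tau$ has at most $2n$ zeros.

On a constrained piece, slacks of index at most $k$ are at least $-\tau$. Since $x_k\neq0$ there, $z+\tau$ has at most $n$ zeros for each slack of higher index.

Sum over the $2n$ slacks and the $m$ pieces. ∎

### D. Algorithm

Let $\tau$ be the largest power of two not exceeding $\varepsilon^2a^2/(48\Lambda)$. Let $h$ be the largest power of two not exceeding $\min(h_0,\tau/(4b))$. Put $\eta=\tau h$, and take $\delta,A,m$ from Theorem 1.

> **Algorithm 1: Planning with a Prescribed Duration**
>
> Start with $X=\varnothing$. Repeat Lines 1–4 at most $1+m\log_2(1/h)$ times.
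>
> 1. Solve the relaxation on $\mathcal S(X,A)$ approximately. Obtain a trajectory $\tilde{\boldsymbol x}$ whose control is within $\tau$ of the relaxed optimum in $L^1$ and lies in $(1+\varepsilon)[\underline x_0,\bar x_0]$.
> 2. If $\tilde{\boldsymbol x}$ is in $(1+\varepsilon)B$, return it.
> 3. Mark each cell on which a slack of $\tilde{\boldsymbol x}$ falls below $-2\tau$. If more than $4n^2m$ cells are marked, leave the loop.
> 4. Add the midpoints of the marked cells to $X$.
>
> If no trajectory was returned, report infeasibility.

**Theorem 2.** *For any order, any boundary states, and any rational $T\in(0,H]$, an algorithm of cost $\mathrm{poly}$ either returns a trajectory of duration $T$ in $(1+\varepsilon)B$ or correctly reports that there is none in $B$.*

*Proof.* Run Algorithm 1 with the box $(1+\varepsilon/2)B$ and accuracy $\varepsilon/4$, and rename these $B$ and $\varepsilon$. Feasibility in the original box implies (S), and any returned trajectory meets the original tolerance. It suffices to show that the cost is always polynomial, and that a trajectory is returned under (S).

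*Cost.* By (4), all meshes have polynomial size. For Line 1, maximize the concave dual function $\min_v\mathcal L(v)$, with $v$ within the control bounds, over the multiplier box given by Lemma 2(a). This function has Lipschitz constant $2^{\rm poly}$ and is evaluated by integrating clipped polynomials. So (F4) applies.

Under (S), let $\hat u$ minimize the Lagrangian $\hat{\mathcal L}$ of a $\xi$-optimal multiplier. Then

$$
\tfrac12\|u\|_2^2\ge\hat{\mathcal L}(u)\ge\tfrac12\|u\|_2^2-\xi+\tfrac12\|u-\hat u\|_2^2,
$$

so $\|u-\hat u\|_2^2\le2\xi$. Enclose the breakpoints of $\hat u$ in short rational intervals, and set the control to zero on them. Then add the polynomial of degree less than $n$ that cancels the terminal error. Its size is at most $2^{\rm poly}$ times that error. Taking $\xi$ and the interval lengths of size $2^{-\rm poly}$ meets the requirements of Line 1.

These operations have polynomial cost even if (S) fails. Lines 2 and 3 are exact sign tests.

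*Progress.* Assume (S). Let $u$ be the exact relaxed optimum in the current round. Its states differ from $\tilde{\boldsymbol x}$ by at most $\tau$. So on a marked cell some slack $z(u)$ falls below $-\tau$, and on an unmarked cell all slacks $z(u)$ are at least $-3\tau$. By Lemma 3, the loop is never left at Line 3. By (6), cells of length $h$ are never marked.

Let $u^*,\mu^*,\mathcal L^*$ belong to the uniform mesh of width $h$, which is graded. This mesh is used only in the proof. Let $Y$ be the set of fewer than $m$ points that separate its pieces in Theorem 1.

Suppose that no marked cell has a point of $Y$ in its interior. Then each marked cell lies in a free or constrained piece of $u^*$. Lemma 1(a) gives $\|u\|_2\le\|u^*\|_2$. Applying (8) to $\mathcal L^*$ yields

$$
\tfrac12\|u-u^*\|_2^2\le-\sum_{k,\pm}\int_0^1\mu_k^{*\pm}\,z_k^\pm(u).
$$

Unmarked cells contribute at most $3\tau\Lambda$ to the right side. Marked cells in free pieces contribute nothing.

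On marked cells in constrained pieces, replace $\mu^*$ by $\tilde p$. There are at most $1/h$ pieces, so the total error is at most $4b\eta/h\le\tau\Lambda$. By Lemma 1(b), the terms with $\tilde p$ contribute at most $2\delta\Lambda$.

Hence $\|u-u^*\|_2^2\le12\tau\Lambda$. By (6), the slacks of $u^*$ are at least $-\tau$. The slacks of $\tilde{\boldsymbol x}$ are therefore at least $-2\tau-\sqrt{12\tau\Lambda}\ge-\varepsilon a$, and Line 2 returns.

Thus every unsuccessful round halves a cell with a point of $Y$ in its interior. Each point of $Y$ allows at most $\log_2(1/h)$ such halvings. So the algorithm returns within the allotted number of rounds. ∎

**Remark 1.** The proof needs no assumption on the switching law. Chattering, tangent markers, and vanishing multipliers are all allowed.

## IV. Time-Optimal Control

### A. One Stationary Boundary State

**Theorem 3.** *Suppose that $\boldsymbol x_{\rm i}$ or $\boldsymbol x_{\rm f}$ is stationary.*

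*(a) If $t^*(B)\le H$, a trajectory in $(1+\varepsilon)B$ of duration at most $t^*(B)+\varepsilon$ can be computed at cost $\mathrm{poly}$.*

*(b) If $t^*((1-\varepsilon)B)\le H$, such a trajectory can be computed in $B$ itself.*

*Proof.* By time reversal, assume that $\boldsymbol x_{\rm f}$ is stationary. A trajectory can wait at $\boldsymbol x_{\rm f}$, so every duration above $t^*(B)$ is feasible. Bisection on $[0,H]$ with Theorem 2 proves (a).

For (b), take an optimal trajectory in $B$ and a trajectory in $(1-\varepsilon)B$, and extend both by waiting. Their convex combination with weights $1-\theta$ and $\theta$ lies in $B'=(1-\theta\varepsilon)B$. At time $t^*(B)$, it is within $\theta\,2^{\rm poly}$ of $\boldsymbol x_{\rm f}$.

Join this state to $\boldsymbol x_{\rm f}$ in time $\varepsilon/2$ by Hermite interpolation. For a computable $\theta\in[2^{-\rm poly},\frac12]$, the joining arc stays in $(1-\varepsilon/2)B\subset B'$. Hence $t^*(B')\le t^*(B)+\varepsilon/2$, and also $t^*(B')\le H$. Apply (a) to $B'$ with accuracy $\theta\varepsilon$. ∎

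### B. Arbitrary Boundary States

Between moving states, the feasible durations need not form an interval [2], and bisection can miss the optimum. We therefore sweep through the durations from below, using steps that cannot skip a feasible one. Let $g(T)$ be the least $r$ for which $rB$ contains a trajectory of duration $T$.

Replace $x_k(t)$ by $T^{n-k}x_k(Tt)$. The duration becomes $1$, and $B$ becomes a box $B_T$ whose $k$-th bounds are multiplied by $T^{n-k}$. The pair of boundary states becomes a vector polynomial $\boldsymbol v(T)\in\mathbb R^{2n}$ of degree less than $n$.

For any pair $\boldsymbol w\in\mathbb R^{2n}$, let $\|\boldsymbol w\|_T$ be the least $r$ such that its two states can be joined in time $1$ within $rB_T$. This gauge is sublinear and positive away from $\boldsymbol 0$. It satisfies $g(T)=\|\boldsymbol v(T)\|_T$ and

$$
\|-\boldsymbol w\|_T\le\kappa\|\boldsymbol w\|_T,\qquad\|\boldsymbol w\|_{T'}\le\|\boldsymbol w\|_T\le(T'/T)^n\|\boldsymbol w\|_{T'}\quad(T\le T').\tag{19}
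$$

For $T\le H$ and data of polynomial bit length, Hermite interpolation bounds the gauge by $2^{\rm poly}$. Theorem 2 and bisection in $r$ then evaluate it to polynomially many digits at cost $\mathrm{poly}$.

Since $\boldsymbol x_{\rm i}\ne\boldsymbol x_{\rm f}$, we have $g\ge2^{-\rm poly}$ everywhere. We also have $g>3$ on $(0,T_0]$ for a computable power of two $T_0\in[2^{-\rm poly},H]$. Define

$$
K(T)=\max\Big\{\frac nT,\ \max_{1\le j<n}\Big(\frac{\kappa\,\|\boldsymbol v^{(j)}(T)\|_T}{j!\,g(T)}\Big)^{1/j}\Big\}.
$$

**Lemma 4.**

(a) If $0\le\Delta K(T)\le\theta\le\frac16$, then $|g(T+\Delta)-g(T)|\le3\theta g(T)$.

(b) On $[T_0,H]$, there is a function $\bar K$ with $K\le\bar K\le2^{\rm poly}$ such that $1/\bar K$ is 1-Lipschitz and $\int_{T_0}^H\bar K\le\mathrm{poly}$.

*Proof.* (a) By Taylor's formula, $\|\boldsymbol v(T+\Delta)\|_T$ differs from $g(T)$ by at most $g(T)\sum_{j\ge1}\theta^j$. By (19), passing to the gauge at $T+\Delta$ multiplies it by a factor in $[1-\theta,1]$.

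(b) Cover $[T_0,H]$ by polynomially many windows $[T',(1+1/n)T']$. By (19) and (F3), on each window all the gauges are within a factor $\mathrm{poly}$ of one Euclidean norm $|\cdot|$. The function $|\boldsymbol v(t)|^2$ is a nonzero polynomial of degree less than $2n$. Let $Z$ consist of $0$ and the complex roots of these polynomials for all windows.

Put $d=\operatorname{dist}(T,Z)$. For real $t$ with $|t-T|\le d/n$, factorization gives $|\boldsymbol v(t)|\le3|\boldsymbol v(T)|$. Applying (F1) to linear functionals of $\boldsymbol v$ gives

$$|\boldsymbol v^{(j)}(T)|\le3(n^3/d)^j\,|\boldsymbol v(T)|.$$

Hence $K(T)\le C/d$ with $1\le C\le\mathrm{poly}$. Also $K\le2^{\rm poly}$ on $[T_0,H]$. So $\bar K(T)=C/\max(\operatorname{dist}(T,Z),d_0)$ works for a suitable $d_0\ge2^{-\rm poly}$. ∎

> **Algorithm 2: Sweep at Level $r'\in[\frac12,3]$ with Tolerance $\vartheta$**
>
> Start at $T=T_0$. While $T\le H$:
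>
> 1. Compute $g(T)$ to within $\vartheta/4$. If the computed value is at most $r'+3\vartheta/4$, return $T$.
> 2. Increase $T$ by a power of two $\Delta$ with $\theta/100\le\Delta K(T)\le\theta$, where $\theta=(g(T)-r')/(6g(T))$.
>
> If $T$ exceeds $H$, report that no duration was found.

In Line 2, $g(T)-r'>\vartheta/2$, so $\theta$ and $K(T)$ can each be computed to within a factor $2$. Lemma 4(a) gives

$$
\tfrac12(g(T)-r')\le g(t)-r'\le\tfrac32(g(T)-r')\qquad(T\le t\le T+\Delta).\tag{20}
$$

Thus a returned $T$ satisfies $T\le t^*(r'B)$ and $g(T)\le r'+\vartheta$. If no duration is found, then $t^*(r'B)>H$.

**Theorem 4.** *Let the order and boundary states be arbitrary, and let $\gamma\in(0,1)$ be a further rational input. There is an algorithm of cost $\mathrm{poly}/\gamma$ that reads polynomially many digits of $r\in[1,2]$ and gives one of three answers:*

1. *a trajectory in $rB$ of duration at most $t^*(rB)+\varepsilon$;*
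2. *the correct statement that $t^*(rB)>H$;*
3. *"undecided."*

*For every choice of the data, the set of $r$ giving the third answer has Lebesgue measure at most $\gamma$.*

*Proof.* Let $\vartheta$ be the largest power of two not exceeding $\gamma\varepsilon/(10(H+\varepsilon))$. From the digits of $r$, choose multiples $r_+\in[r,r+\vartheta]$ and $r_-\in[r-3\vartheta,r-2\vartheta]$ of $\vartheta$. Run Algorithm 2 at both levels.

If the sweep at $r_+$ finds nothing, give answer 2. Otherwise it returns some $T_+\le t^*(rB)$.

If the sweep at $r_-$ returns $T_-\le T_++\varepsilon$, apply Theorem 2 at duration $T_-$, with box $(r_-+\vartheta)B$ and accuracy $\vartheta/2$. It must return a trajectory, and that trajectory is in $rB$. This is answer 1. In all other cases, give answer 3.

*Disagreement of the sweeps.* Let $F(r)=t^*(rB)$ when this is at most $H$, and $F(r)=H+\varepsilon$ otherwise. The function $F$ is nonincreasing. Answer 3 above implies $F(r-3\vartheta)-F(r+2\vartheta)\ge\varepsilon$. The integral of this difference over $r\in[1,2]$ is at most $5\vartheta(H+\varepsilon)$. So disagreement occurs on a set of measure at most $\gamma/2$.

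*Length of the sweeps.* Define

$$
\Phi(r)=\int_{T_0}^H\bar K(t)\Big(1+\frac1{\max(|g(t)-r|,\vartheta)}\Big)dt.
$$

Consider a step $[T,T+\Delta]\subset[T_0,H]$ of either sweep. On it, $1/\bar K(t)\le1/K(T)+\Delta\le2/K(T)$. By (20), $\max(|g(t)-r|,\vartheta)\le8(g(T)-r')$. The step therefore contributes at least

$$
\frac{\theta}{200}\Big(1+\frac1{8(g(T)-r')}\Big)=\frac{g(T)-r'+1/8}{1200\,g(T)}
$$

to $\Phi(r)$. Since $r'\le3$, this exceeds an absolute positive constant. So each sweep takes $O(1+\Phi(r))$ steps.

By Fubini's theorem and Lemma 4(b),

$$\int_1^2\Phi(r)\,dr\le\big(3+2\ln(1/\vartheta)\big)\int_{T_0}^H\bar K\le\mathrm{poly}.$$

Outside a set of measure $\gamma/2$, both sweeps thus end within $\mathrm{poly}/\gamma$ steps. Stop with answer 3 if this budget is exceeded.

Finally, every $\Delta$ is a power of two that is at least $2^{-\rm poly}$. So all durations have polynomial bit length, and each step costs $\mathrm{poly}$. ∎

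**Remark 2.** If $r$ is drawn uniformly from $[1,1+\sigma]$ with $\sigma\le1$, the failure probability is at most $\gamma/\sigma$. The perturbation size $\sigma$ is independent of the accuracy $\varepsilon$, which may be exponentially smaller.

**Remark 3.** Theorem 4 also covers several axes that must finish simultaneously, with a common factor $r$. Replace $g$, $K$, $\bar K$, and $\kappa$ by their maxima over the axes with nonzero boundary data. Both parts of Lemma 4 are preserved.

### C. Necessity of the Scale Ratio

Nested S-curves have exponentially many arcs. For widely separated time scales, the next theorem shows that every sufficiently accurate solution shares this feature.

**Theorem 5.** *For all large $n$, there is an instance of order $n$ and bit length $O(n^6)$, with stationary boundary states and $t^*(B)\le H$, such that every trajectory in $B$ of duration at most $t^*(B)+\varepsilon$ has a control with at least $2^{n-3}$ sign changes.*

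*Proof.* Put
$$R=2^{n^3},\quad c=2^{-n^2},\quad Q=n^6,\quad\varepsilon=2^{-Q},\quad M_k=R^{k(k+1)/2},\quad H=2R^n.$$
Impose $|x_k|\le M_k$ for $k<n$ and $|x_n|\le4M_n$. Move from rest at $0$ to rest at $M_n$.

Convolving a step of height $M_n$ with the uniform densities on $[0,R^j]$, $1\le j\le n$, gives a trajectory in $B$. So $t^*(B)\le H-1$. Fix any trajectory in $B$ of duration $T\le t^*(B)+\varepsilon$. It satisfies $|x_n|\le2M_n$.

Call $t$ a *$k$-point* if $|x_k(t)|=cM_k/2$. An $(n-1)$-point exists, because the mean velocity is at least $M_{n-1}/2$.

*Step 1.* Let $t$ be a $k$-point with $2\le k<n$. Within distance $cR^k/4$ of $t$, we have $cM_k/4\le|x_k|\le3cM_k/4$. By Rolle's theorem and (F2), the times in this interval at which a slack of index above $k$ is at most $1$ form at most $2n^2$ intervals, of total length at most $4n^2$.

So there is a subinterval of length $3\ell_k$, where $\ell_k=cR^k/(20n^2)$, on which all slacks of index at least $k$ are at least $1$. Let $W$ be its first or last third.

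*Step 2.* We claim that $|x_{k-1}|>cM_{k-1}$ somewhere in $W$. Suppose not. Let $w$ be $x_n$ minus its Taylor polynomial of degree $n-k$ at the left end of $W$. Since $R^{k-1}\le c\ell_k$, on $W$ we have

$$
w^{(n-j)}=x_j,\qquad|w^{(n-j-i)}|\le cM_j\ell_k^i\qquad(j<k,\ 1\le i\le n-j).
$$

Let $s\in[0,1]$ be the normalized coordinate on $W$, and put $\chi=\theta(4s(1-s))^Q$ with $0<\theta\le1$. Then $|\chi^{(i)}|\le(8Q/\ell_k)^i\max(\chi,\varepsilon)$ for $i\le n$.

Replace $x_n$ by $x_n-\chi w$ on $W$. Since $c(1+8Q)^n\le\frac12$, Leibniz's rule shows that the new states and control satisfy

$$|x_j|\le M_j(1-\chi/2+\varepsilon)\qquad(j<k).$$

For a suitable $\theta=2^{-O(n^5)}$, the states of index at least $k$ change by at most $\frac12$. On the central interval of length $2$ in $W$, all bounds now hold with margin at least $\theta/8$.

Compose the new position with $t\mapsto t+\Delta\varphi(t)$. Here $\varphi$ is a $C^n$ polynomial step from $0$ to $1$ across the first half of that central interval. For a suitable $\Delta=2^{-O(n^5)}$, the margin absorbs the change in all derivatives, and the duration falls by $\Delta$.

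Slowing the whole motion by the factor $1+\varepsilon$ gives a trajectory in $B$ of duration $(1+\varepsilon)(T-\Delta)<t^*(B)$. This contradiction proves the claim.

*Step 3.* The function $|x_{k-1}|$ vanishes at both ends of the motion. It cannot stay above $cM_{k-1}/2$ for longer than $4R^k/c$, because $|x_k|\le M_k$. Move left from the point that Step 2 finds in the first third, and right from the one in the last third. This gives two $(k-1)$-points within $5R^k/c$ of $t$ and at least $\ell_k$ apart.

For large $n$, $\ell_k>40\sum_{j<k}R^j/c$. Iterating from $k=n-1$ to $k=3$ therefore gives $2^{n-3}$ distinct 2-points whose neighborhoods of radius $5R^2/c$ are disjoint.

By the case $k=2$, in each neighborhood $|x_1|$ rises from $cM_1/2$ to above $cM_1$ and falls back. So $u$ takes both signs in each of them. ∎

A piecewise polynomial with that many sign changes needs exponentially many coefficients, while $\log\kappa=O(n^4)$ in this example. So no algorithm that writes out such controls can have cost polynomial in the bit length and $\log\kappa$.

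## V. Conclusion and Contribution

This paper bounded the cost of time-optimal control for box-constrained integrator chains by one polynomial in the order, the scale ratio, and the number of digits. For a prescribed duration or one stationary boundary state, the bound holds in the worst case with an exponentially small constraint tolerance. For arbitrary boundary states, it holds in the smoothed sense, with exact feasibility and a duration within $\varepsilon$ of the global minimum. The bounds rest on a decay estimate that confines chattering, at any given precision, to polynomially many pieces. For explicit feasible output, the dependence on the scale ratio cannot be made logarithmic.

No worst-case bound is claimed for the minimum time between two moving states. The polynomial exponents have not been optimized, and the algorithms have not been tested numerically.
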